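\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}^*}
\newcommand{\tr}{^{\mathsf T}}

\title{A short convergence proof for inexact alternating direction
multiplier methods in separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence of the three inexact alternating direction multiplier
methods of Hager and Zhang (generalized, multistep, and accelerated BOSVS) is
derived from one short argument. The argument uses a variational inequality
for the inner loop, one application of the Cauchy--Schwarz inequality, and a
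comparison of two cluster points. Exact solutions of the subproblems never
appear, and inner loops of bounded and unbounded length are treated together.
The proof also shows that the adaptive accuracy test in the multistep and
accelerated methods is not needed for convergence.
\end{abstract}

\section{Introduction}

The problem studied in this paper is
\begin{equation}\label{prob}
\min\ \Phi(x)=\sum_{i=1}^m \bigl(f_i(x_i)+h_i(x_i)\bigr)
\quad\text{subject to}\quad Ax=\sum_{i=1}^m A_ix_i=b,
\end{equation}
where $x_i\in\R^{n_i}$ and $b\in\R^N$. Each $f_i:\R^{n_i}\to\R$ is convex and
has a gradient with Lipschitz constant $\zeta_i$, each $h_i$ is proper, closed,
and convex, and $A_2,\dots,A_m$ have full column rank. The Lagrangian is
\[
\mathcal L(x,\lambda)=\Phi(x)+\langle\lambda,Ax-b\rangle .
\]
We write $\W$ for the set of pairs $(x^*,\lambda^*)$ such that $Ax^*=b$ and
$x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$, and we assume that $\W$ is
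nonempty.

The alternating direction multiplier method (ADMM) \cite{GM} minimizes the
augmented Lagrangian $\mathcal L(x,\lambda)+\frac\rho2\|Ax-b\|^2$ over one block
at a time and then updates $\lambda$. It can diverge when $m\ge3$ \cite{CHYY},
but the back substitution step of He, Tao, and Yuan \cite{HTY} restores
convergence. Errors in the subproblems of multiplier methods are commonly
controlled by a summability condition \cite{EB} or a relative error test
\cite{ES}.

Hager and Zhang \cite{HZ} combined back substitution with Bregman operator
splitting with variable stepsize (BOSVS) \cite{BOSVS}. Their generalized,
multistep, and accelerated BOSVS methods apply to each subproblem one proximal
gradient step, several such steps, and several accelerated steps, respectively.
Their main result \cite[Theorems 3.4, 4.5, and 5.4]{HZ} is that the iterates of
each method converge to a point of $\W$.

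The proof in \cite{HZ} rests on a decreasing energy that contains the terms
$\|x_i^k-x_i^*\|^2/\Gamma_i^k$, where $\Gamma_i^k$ is the sum of the stepsizes in
an inner loop. The difficulty is that $\Gamma_i^k$ may tend to infinity, and then
the energy does not bound $x_i^k$. Two cases are therefore distinguished. If
$\Gamma_i^k$ is bounded, so is the number of inner steps, and a limit is taken in
a proximal fixed point equation. If it is unbounded, the exact minimizers of the
subproblems are introduced. They are shown to be Lipschitz in the data, and their
distance to the iterates is estimated from a convergence rate for the inner loop
and from its accuracy test. This last estimate is different for the multistep and
accelerated methods, and generalized BOSVS has a limit argument of its own. The
later paper \cite{HZ2} treats a variant with a linearized penalty term along
similar lines. We know of no other proof of these theorems.

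In this paper, two observations replace all of that.
\begin{enumerate}
\item By the Cauchy--Schwarz inequality, the distance traveled in an inner loop,
divided by $\Gamma_i^k$, tends to zero whatever the behavior of $\Gamma_i^k$.
\item The terms $\|x_i^k-x_i^*\|^2/\Gamma_i^k$ need not be shown to tend to zero.
Only \emph{differences} of such terms matter. A difference of two squared
distances is an affine function, and the first observation is enough to
control it.
\end{enumerate}
The result is one convergence theorem, proved in full, whose hypotheses are
checked in a few lines for each method.

Several ingredients are known. The energy and its decay (Lemma~\ref{decay}) come
from \cite{HZ}, which builds on \cite{HTY}; we give a short derivation. Inner loop
inequalities like Lemma~\ref{inner} are standard for accelerated and sliding
methods \cite{Tseng,Lan}, and versions occur in \cite{HZ,BHZ}. Passing to the
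limit in an approximate subgradient inequality is familiar from Solodov and
Svaiter \cite{SS}. The comparison of two cluster points is Opial's argument
\cite{Opial}. Its variable metric form \cite{CV}, applied to a linearized
two-block ADMM in \cite{BBC}, assumes uniformly positive definite metrics, which
we do not have. In a related spirit, Alves and Svaiter \cite{AS} use Fej\'er
monotonicity in a product space to prove convergence of the multipliers in
\cite{ES}. Warm-started inner loops without an accuracy test appear in the nested
primal-dual method of Chen and Loris \cite{CL} and in the two-block ADMM of Bai,
Hager, and Zhang \cite{BHZ}. Our contribution is Lemma~\ref{travel} and its use
in Theorem~\ref{main}, together with the reduction of the three line searches to
one inequality.

Section~\ref{structure} describes the structure shared by the methods, and
Section~\ref{global} proves convergence. Sections~\ref{gen}, \ref{multi},
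and~\ref{acc} deduce the three theorems of \cite{HZ}. The stepsize safeguard of
generalized BOSVS has to be read as it is used in the analysis of \cite{HZ};
Remark~\ref{median} shows that the theorem would be false under the literal
reading.

\subsection{Notation}
The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are Euclidean,
and $\|x\|_Q^2=\langle x,Qx\rangle$ for a symmetric positive semidefinite $Q$. We
put $x_+=(x_2,\dots,x_m)$ and $A_+=(A_2,\dots,A_m)$; terms involving them are
absent when $m=1$. The index $k$ counts outer iterations and $l$ counts inner
iterations. Numbered items of \cite{HZ} refer to the arXiv version.

\section{Algorithm Structure}\label{structure}

Let $M$ be the block lower triangular part of $A_+\tr A_+$, including the
diagonal, and let $H$ be its block diagonal part. Thus
\begin{equation}\label{MH}
M+M\tr=H+A_+\tr A_+ .
\end{equation}
By the rank assumption, $M$ is invertible, and $H$ and $P=MH^{-1}M\tr$ are
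positive definite. Fix $\rho>0$ and $\alpha,\sigma\in(0,1)$. All three methods
have the following outer iteration.

\begin{algorithm}[outer iteration]\label{outeralg}
Given $x^1$ and $\lambda^1$, set $y^1=x^1$ and $\Gamma_i^0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item For $i=1,\dots,m$, set $b_i^k=b-\sum_{j<i}A_jz_j^k-\sum_{j>i}A_jy_j^k$ and
compute $x_i^{k+1}$, $z_i^k$, $\Gamma_i^k$, and $r_i^k$ by
Algorithm~\ref{inneralg}.
\item Form the residuals $c^k=Az^k-b$, $d^k=z_+^k-y_+^k$, and $R^k=\sum_i r_i^k$.
\item Set $y_1^{k+1}=z_1^k$, $\;y_+^{k+1}=y_+^k+\alpha M^{-\mathsf T}Hd^k$, and
$\lambda^{k+1}=\lambda^k+\alpha\rho c^k$.
\end{enumerate}
\end{algorithm}

In practice the iteration is stopped when
$e^k=\theta_1\|d^k\|+\theta_2\|c^k\|+\theta_3\sqrt{R^k}$ is small, where the
$\theta_j$ are positive weights. The convergence theorems, here as in \cite{HZ},
concern runs with infinitely many outer iterations.

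In the inner loop we suppress the dependence of the inner variables on $i$
and $k$.

\begin{algorithm}[inner loop]\label{inneralg}
Set $u^0=a^0=x_i^k$ and $\gamma^0=0$. For $l=1,\dots,l_i^k$, choose $\delta^l>0$
and a point $v^l$, let $T^l(u)=f_i(v^l)+\langle\nabla f_i(v^l),u-v^l\rangle$, and
compute
\begin{gather}
u^l=\arg\min_u\Bigl\{T^l(u)+h_i(u)+\frac\rho2\|A_iu-b_i^k+\lambda^k/\rho\|^2
+\frac{\delta^l}2\|u-u^{l-1}\|^2\Bigr\},\label{step}\\
\gamma^l=\gamma^{l-1}+1/\delta^l,\qquad
\gamma^la^l=\gamma^{l-1}a^{l-1}+u^l/\delta^l.\label{avg}
\end{gather}
At the last step $l=l_i^k\ge1$, return
\[
x_i^{k+1}=u^l,\qquad z_i^k=a^l,\qquad \Gamma_i^k=\gamma^l,\qquad
r_i^k=\frac1{\Gamma_i^k}\sum_{j=1}^{l}\|u^j-u^{j-1}\|^2 .
\]
\end{algorithm}

By \eqref{avg}, $z_i^k$ is the average of $u^1,\dots,u^{l_i^k}$ with weights
proportional to $1/\delta^l$. The methods differ only in the choice of $v^l$,
$\delta^l$, and $l_i^k$. We will see that each of them has the following
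properties.
\begin{enumerate}
\item[(C1)] Every inner step satisfies
\[
\gamma^lf_i(a^l)-\gamma^{l-1}f_i(a^{l-1})
\le\frac{T^l(u^l)}{\delta^l}+\frac{1-\sigma}2\|u^l-u^{l-1}\|^2 .
\]
\item[(C2)] $\delta^l\le\bar\delta$ for a constant $\bar\delta$ independent of
$i$, $k$, and $l$.
\item[(C3)] $\Gamma_i^{k+1}\ge\Gamma_i^k$ for all $i$ and all large $k$.
\item[(C4)] $A_1$ has full column rank, or the sequence $\Gamma_1^k$ is bounded.
\end{enumerate}

\section{Global Convergence}\label{global}

Throughout this section, (C1)--(C4) are assumed. Let $Q_k$ be the block diagonal
matrix with blocks $I/\Gamma_i^k$, and define
\[
p_i^k=\lambda^k+\rho(A_iz_i^k-b_i^k),\qquad
G_k(x)=\tfrac12\|x^k-x\|_{Q_k}^2-\tfrac12\|x^{k+1}-x\|_{Q_k}^2 .
\]
The function $G_k$ is affine, with gradient $Q_k(x^{k+1}-x^k)$. The first lemma
says that $G_k$ bounds the error in the optimality conditions of the subproblems.

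\begin{lemma}\label{inner}
For every $k$ and every $x$ with $\Phi(x)<\infty$,
\begin{equation}\label{vi}
\Phi(z^k)-\Phi(x)+\sum_{i=1}^m\langle p_i^k,A_i(z_i^k-x_i)\rangle
+\frac\sigma2R^k\le G_k(x).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and consider the convex function
\[
q(u)=h_i(u)+\langle\lambda^k+\rho(A_iu-b_i^k),\,A_i(u-x_i)\rangle .
\]
The first-order optimality condition for \eqref{step}, tested at $x_i$, reads
\[
T^l(u^l)+q(u^l)\le T^l(x_i)+h_i(x_i)+\delta^l\langle u^l-u^{l-1},x_i-u^l\rangle .
\]
Here $T^l(x_i)\le f_i(x_i)$ by convexity, and the inner product is half of
$\|u^{l-1}-x_i\|^2-\|u^l-x_i\|^2-\|u^l-u^{l-1}\|^2$. Dividing by $\delta^l$ and
adding (C1) gives
\begin{multline*}
\gamma^lf_i(a^l)-\gamma^{l-1}f_i(a^{l-1})
+\frac{q(u^l)-f_i(x_i)-h_i(x_i)}{\delta^l}+\frac\sigma2\|u^l-u^{l-1}\|^2\\
\le\tfrac12\|u^{l-1}-x_i\|^2-\tfrac12\|u^l-x_i\|^2 .
\end{multline*}
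Sum over $l$, use Jensen's inequality
$\sum_l q(u^l)/\delta^l\ge\Gamma_i^k\,q(z_i^k)$, and divide by $\Gamma_i^k$:
\[
f_i(z_i^k)+q(z_i^k)-f_i(x_i)-h_i(x_i)+\frac\sigma2r_i^k
\le\frac{\|x_i^k-x_i\|^2-\|x_i^{k+1}-x_i\|^2}{2\Gamma_i^k}.
\]
The sum of these inequalities over $i$ is \eqref{vi}.
\end{proof}

The next estimate holds whether or not the $\Gamma_i^k$ are bounded.

\begin{lemma}\label{travel}
Both $\|Q_k(x^{k+1}-x^k)\|^2$ and $\|Q_k(z^k-x^k)\|^2$ are at most
$\bar\delta R^k$.
\end{lemma}

\begin{proof}
By (C2) and \eqref{avg}, $l_i^k\le\bar\delta\,\Gamma_i^k$. Hence, by the
Cauchy--Schwarz inequality, every inner iterate satisfies
\[
\|u^l-x_i^k\|^2\le l_i^k\sum_{j=1}^{l_i^k}\|u^j-u^{j-1}\|^2
\le\bar\delta\,(\Gamma_i^k)^2\,r_i^k .
\]
The same bound holds with $x_i^{k+1}$ or $z_i^k$ in place of $u^l$, since these
are convex combinations of inner iterates. Divide by $(\Gamma_i^k)^2$ and sum
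over $i$.
\end{proof}

Taking $x$ in \eqref{vi} to be a solution yields the decay of the energy.

\begin{lemma}\label{decay}
For $(x^*,\lambda^*)\in\W$, let
\[
D_k=\rho\|y_+^k-x_+^*\|_P^2+\frac1\rho\|\lambda^k-\lambda^*\|^2,\qquad
E_k=D_k+\alpha\|x^k-x^*\|_{Q_k}^2 .
\]
Then for all large $k$,
\begin{equation}\label{E}
\begin{split}
E_k-E_{k+1}&\ge D_k-D_{k+1}+2\alpha G_k(x^*)\\
&\ge\alpha\sigma R^k+\alpha(1-\alpha)\rho\bigl(\|c^k\|^2+\|d^k\|_H^2\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $Q_k-Q_{k+1}$ is positive semidefinite by
(C3). For the second, write $c=c^k$, $d=d^k$, and
$S=\langle\lambda^k-\lambda^*,c\rangle+\rho\langle y_+^k-x_+^*,Md\rangle$.
Since $PM^{-\mathsf T}H=M$, expanding the squares in $D_{k+1}$ gives
\begin{equation}\label{D}
D_{k+1}-D_k=2\alpha S+\alpha^2\rho\bigl(\|c\|^2+\|d\|_H^2\bigr).
\end{equation}
By the definition of $b_i^k$,
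\begin{equation}\label{p}
p_i^k=\lambda^k+\rho(c-A_+d)+\rho\sum_{j=2}^iA_j(z_j^k-y_j^k).
\end{equation}
As $A(z^k-x^*)=c$, it follows that
\[
\sum_{i=1}^m\langle p_i^k,A_i(z_i^k-x_i^*)\rangle
=\langle\lambda^k+\rho(c-A_+d),c\rangle+\rho\langle z_+^k-x_+^*,Md\rangle .
\]
Insert this in \eqref{vi} with $x=x^*$, and use $z_+^k=y_+^k+d$ and
$\Phi(z^k)-\Phi(x^*)\ge-\langle\lambda^*,c\rangle$. The result is
\begin{align*}
2G_k(x^*)&\ge\sigma R^k+2S
+2\rho\bigl(\|c\|^2-\langle c,A_+d\rangle+\langle d,Md\rangle\bigr)\\
&=\sigma R^k+2S+\rho\bigl(\|c\|^2+\|d\|_H^2+\|c-A_+d\|^2\bigr),
\end{align*}
where the equality comes from \eqref{MH}. Drop the last square, multiply by
$\alpha$, and subtract \eqref{D}.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
In any infinite run of Algorithm~\ref{outeralg} that satisfies
{\rm(C1)--(C4)}, there is a pair $(\bar x,\bar\lambda)\in\W$ such that
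$y^k\to\bar x$, $z^k\to\bar x$, and $\lambda^k\to\bar\lambda$.
\end{theorem}

\begin{proof}
Fix $(x^*,\lambda^*)\in\W$. By \eqref{E}, the nonnegative sequence $E_k$
converges, and $R^k$, $c^k$, and $d^k$ tend to zero. By \eqref{p} and
Lemma~\ref{travel},
\begin{equation}\label{lim}
p_i^k-\lambda^k\to0,\qquad Q_k(x^{k+1}-x^k)\to0,\qquad Q_k(z^k-x^k)\to0 .
\end{equation}
Since $E_k$ is bounded, so are $\lambda^k$, $y_+^k$, $z_+^k$, and
$A_1z_1^k=b+c^k-A_+z_+^k$. Thus $z_1^k$ is bounded if $A_1$ has full column rank.
It is also bounded if $\Gamma_1^k$ is, because then $E_k$ bounds $x_1^k$ and
$z_1^k-x_1^k\to0$ by \eqref{lim}. Hence $(z^k,\lambda^k)$ is bounded.

\smallskip
\emph{Every cluster point $(\bar x,\bar\lambda)$ of $(z^k,\lambda^k)$ lies in
$\W$.} We have $E_k-E_{k+1}\to0$, and $D_k-D_{k+1}\to0$ by \eqref{D}. The two
inequalities in \eqref{E} then force $G_k(x^*)\to0$. By \eqref{lim}, the gradient
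of the affine function $G_k$ also tends to zero, so $G_k(x)\to0$ for every $x$.
Pass to the limit in \eqref{vi} along a subsequence converging to
$(\bar x,\bar\lambda)$. Since $\Phi$ is lower semicontinuous,
\[
\Phi(\bar x)-\Phi(x)+\langle\bar\lambda,A(\bar x-x)\rangle\le0
\quad\text{whenever }\Phi(x)<\infty .
\]
So $\bar x$ minimizes $\mathcal L(\cdot,\bar\lambda)$, and $A\bar x=b$ because
$c^k\to0$.

\smallskip
\emph{There is only one cluster point.} Let $(x',\lambda')$ and
$(x'',\lambda'')$ be cluster points. Both lie in $\W$, so the associated energies
$E_k'$ and $E_k''$ converge. The difference $E_k'-E_k''$ depends on $x^k$ only
through the term $2\alpha\langle Q_kx^k,x''-x'\rangle$. By \eqref{lim}, replacing
$x^k$ by $z^k$ in this difference does not change its limit. By (C3), $Q_k$
converges to a positive semidefinite matrix $Q$. Along a subsequence on which
$(z^k,\lambda^k)\to(x'',\lambda'')$, and hence $y_+^k\to x_+''$, we therefore find
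\[
\lim_{k\to\infty}(E_k'-E_k'')=\Delta:=\rho\|x_+'-x_+''\|_P^2
+\frac1\rho\|\lambda'-\lambda''\|^2+\alpha\|x'-x''\|_Q^2 .
\]
Exchanging the two points shows that the same limit is $-\Delta$. Thus
$\Delta=0$, which gives $\lambda'=\lambda''$ and $x_+'=x_+''$. Moreover,
$x_1'=x_1''$. This follows from $Ax'=Ax''$ if $A_1$ has full column rank, and from
$\|x'-x''\|_Q=0$ if $\Gamma_1^k$ is bounded.

\smallskip
Hence $(z^k,\lambda^k)$ converges to a point $(\bar x,\bar\lambda)\in\W$. Finally,
$y^k\to\bar x$ because $y_1^{k+1}=z_1^k$ and $d^k\to0$.
\end{proof}

\section{Generalized BOSVS}\label{gen}

Let $0<\delta_{\min}<\delta_{\max}$ and $1<\tau\le\eta$. Generalized and multistep
BOSVS take $v^l=u^{l-1}$ and use the same line search. Starting from a trial
value, $\delta^l$ is multiplied by $\eta$ until the point \eqref{step} satisfies
\begin{equation}\label{ls}
f_i(u^l)\le T^l(u^l)+\frac{(1-\sigma)\delta^l}2\|u^l-u^{l-1}\|^2 .
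\end{equation}
Since $\nabla f_i$ is Lipschitz, every $\delta^l\ge\zeta_i/(1-\sigma)$ is accepted.

Generalized BOSVS \cite[Algorithm 3.1]{HZ} performs one inner step. If
$\delta_i^k$ denotes the accepted value, then $\Gamma_i^k=1/\delta_i^k$ and
$z^k=x^{k+1}$. (The residual $r_i^k$ is scaled differently in \cite{HZ}, which
affects only the termination test.) The trial value lies in
$[\delta_{\min},\delta_{\max}]$ for $k=1$, and for $k>1$ it is
\begin{equation}\label{trial}
\max\bigl\{\delta_{\min,i},\,\min\{s^{BB},\delta_{\max}\}\bigr\},\qquad
s^{BB}=\frac{\langle\nabla f_i(x_i^k)-\nabla f_i(x_i^{k-1}),x_i^k-x_i^{k-1}\rangle}
{\|x_i^k-x_i^{k-1}\|^2}.
\end{equation}
Here $s^{BB}$ is the Barzilai--Borwein quotient \cite{BB}; any value may be used
if its denominator vanishes. The safeguard $\delta_{\min,i}$ starts at
$\delta_{\min}$ and is multiplied by $\tau$ after each iteration $k>1$ in which
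$\delta_i^k>\max\{\delta_i^{k-1},\delta_{\min,i}\}$.

\begin{theorem}[{\cite[Theorem 3.4]{HZ}}]\label{thmgen}
In an infinite run of generalized BOSVS, $x^k\to x^*$, $y^k\to x^*$, and
$\lambda^k\to\lambda^*$ for some $(x^*,\lambda^*)\in\W$.
\end{theorem}

\begin{proof}
Condition (C1) is \eqref{ls} divided by $\delta^1$, and (C4) holds because
$\Gamma_1^k\le1/\delta_{\min}$. If $\delta_{\min,i}$ ever reaches
$\max\{\delta_{\max},\zeta_i/(1-\sigma)\}$, then from that point on it is the trial
value, it is accepted, and it is not increased. So $\delta_{\min,i}$ changes only
finitely often. For large $k$ we therefore have
$\delta_i^k\le\max\{\delta_i^{k-1},\delta_{\min,i}\}=\delta_i^{k-1}$, which gives
(C2) and (C3). Apply Theorem~\ref{main} and recall that $x^{k+1}=z^k$.
\end{proof}

\begin{remark}\label{median}
In \cite{HZ} the trial value is written as the median of $\delta_{\min,i}$,
$s^{BB}$, and $\delta_{\max}$. This equals \eqref{trial} while
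$\delta_{\min,i}\le\delta_{\max}$. If the safeguards cross, the derivation of
\cite[(3.4)]{HZ} takes the lower one to prevail, as \eqref{trial} does. The
following example, which is not needed for any proof, shows that the median
cannot be taken literally in that situation.

Let $m=n_1=N=1$, $A=1$, $b=0$, and $h_1=0$. Let $f_1$ be even, with
$f_1'(x)=\min\{1,\max\{0,(x-10)/2\}\}$ for $x\ge0$. Take $\rho=7$, $\alpha=6/7$,
$\sigma=0.9$, $\tau=2$, $\delta_{\max}=2\delta_{\min}=14/23$, and
$\eta=58/\delta_{\max}$. Then
\[
x^{k+1}=x^k-\frac{f_1'(x^k)+\lambda^k+7x^k}{\delta_1^k+7},\qquad
\lambda^{k+1}=\lambda^k+6x^{k+1},
\]
and the median rule with the test \eqref{ls} produces the run
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\ \hline
x^k&-10&14&12&10&-13&-12\\
\lambda^k&-111&-27&45&105&27&-45\\
\text{trial value}&13/24&7/23&14/23&14/23&14/23&14/23\\
\delta_1^k&13/24&29&58&14/23&58&58
\end{array}
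\]
For $k\ge3$ we have $s^{BB}\le1/2<\delta_{\max}\le\delta_{\min,1}$, so the median
is always $\delta_{\max}$ and the iteration is a fixed odd map of
$(x^k,\lambda^k)$. Since $(x^6,\lambda^6)=-(x^3,\lambda^3)$, the iterates cycle
with period six.
\end{remark}

\section{Multistep BOSVS}\label{multi}

Multistep BOSVS \cite[Algorithm 4.1]{HZ} repeats the step \eqref{step} with
$v^l=u^{l-1}$. Each line search \eqref{ls} starts from an arbitrary trial value in
$[\delta_{\min},\delta_{\max}]$. The inner loop ends when
\[
\gamma^l\ge\Gamma_i^{k-1}\quad\text{and}\quad
\|u^l-u^{l-1}\|/\sqrt{\gamma^l}\le\psi(e^{k-1}),
\]
where $\psi$ is a tolerance function whose properties will play no role.

\begin{theorem}[{\cite[Theorem 4.5]{HZ}}]\label{thmmulti}
Let every $A_i$ have full column rank. In an infinite run of multistep BOSVS,
$y^k\to x^*$, $z^k\to x^*$, and $\lambda^k\to\lambda^*$ for some
$(x^*,\lambda^*)\in\W$.
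\end{theorem}

\begin{proof}
By \eqref{avg} and convexity,
$\gamma^lf_i(a^l)\le\gamma^{l-1}f_i(a^{l-1})+f_i(u^l)/\delta^l$. Together with
\eqref{ls}, this gives (C1). The line search ends with
$\delta^l\le\max\{\delta_{\max},\eta\zeta_i/(1-\sigma)\}$, which gives (C2).
Condition (C3) is part of the stopping rule, and (C4) is assumed. Apply
Theorem~\ref{main}.
\end{proof}

\section{Accelerated BOSVS}\label{acc}

Accelerated BOSVS \cite[Algorithm 5.1]{HZ} has additional parameters $\alpha^1=1$
and $\alpha^l\in(0,1)$ for $l>1$. It performs the step \eqref{step} with
$v^l=(1-\alpha^l)a^{l-1}+\alpha^lu^{l-1}$, and in place of \eqref{avg} it sets
\begin{equation}\label{accavg}
a^l=(1-\alpha^l)a^{l-1}+\alpha^lu^l,\qquad
\gamma^l=\frac1{\delta^1}\prod_{j=2}^l(1-\alpha^j)^{-1}.
\end{equation}
The parameters $\delta^l$ and $\alpha^l$ are chosen so that%
\footnote{We state the inner loops in the form analyzed in Lemmas 4.2 and 5.2 of
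\cite{HZ}. The algorithm displays there have misprints: $\delta_i^k$ for
$\delta^l$ in Algorithm 4.1, and $\bar a_i^{l-1}$ for $\bar a_i^l$ (our $v^l$) and
$\bar a_i^k$ for $b_i^k$ in Algorithm 5.1.}
\begin{equation}\label{accls}
f_i(a^l)\le T^l(a^l)+\frac{(1-\sigma)\delta^l}{2\alpha^l}\|a^l-v^l\|^2 .
\end{equation}
The inner loop ends when $\gamma^l\ge\Gamma_i^{k-1}$ and
$\|a^l-a^{l-1}\|\le\psi(e^{k-1})$.

\begin{theorem}[{\cite[Theorem 5.4]{HZ}}]\label{thmacc}
Let every $A_i$ have full column rank. Suppose that, for some constant
$\kappa>0$, all inner steps satisfy $\delta^l\alpha^l\gamma^l=1$ and
$\gamma^l(\alpha^l)^2\ge\kappa$. In an infinite run of accelerated BOSVS,
$y^k\to x^*$, $z^k\to x^*$, and $\lambda^k\to\lambda^*$ for some
$(x^*,\lambda^*)\in\W$.
\end{theorem}

\begin{proof}
We have $(1-\alpha^l)\gamma^l=\gamma^{l-1}$ and $\alpha^l\gamma^l=1/\delta^l$.
Hence \eqref{accavg} agrees with \eqref{avg}, and the inner loop is an instance of
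Algorithm~\ref{inneralg}. Multiply \eqref{accls} by $\gamma^l$. Since $T^l$ is
affine and $a^l-v^l=\alpha^l(u^l-u^{l-1})$, we get
\[
\gamma^lf_i(a^l)\le\gamma^{l-1}T^l(a^{l-1})+\frac{T^l(u^l)}{\delta^l}
+\frac{1-\sigma}2\|u^l-u^{l-1}\|^2 ,
\]
and (C1) follows from $T^l\le f_i$. Condition (C2) holds because
$1/\delta^l=\gamma^l\alpha^l\ge\gamma^l(\alpha^l)^2\ge\kappa$. Again (C3) is part
of the stopping rule and (C4) is assumed, so Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
The tests involving $\psi$ were never used. Theorems~\ref{thmmulti}
and~\ref{thmacc} remain true if each inner loop ends at any step with
$\gamma^l\ge\Gamma_i^{k-1}$, and such a step exists because
$\gamma^l\ge l/\bar\delta$. Since (C1)--(C4) are verified block by block,
different blocks may also use different inner methods.
\end{remark}

\section{Conclusion}

The three convergence theorems of Hager and Zhang were obtained from a single
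theorem about averaged proximal gradient inner loops. The error term in the
variational inequality for such a loop is an affine function. The decay of the
energy makes its value at a solution tend to zero, and the Cauchy--Schwarz
inequality makes its gradient tend to zero. Cluster points are therefore
solutions, and the same estimate lets Opial's argument show that there is only
one. For convergence, the stopping rule of the inner loop only has to keep the
sum of the stepsizes from decreasing between outer iterations.

\end{document}
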